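\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Discriminating finite classes of quantum states:\\
the guaranteed fraction of the Chernoff distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many finite-dimensional quantum states are divided into classes. Given $n$ copies of
one of them, we have to name its class. Let $\xi$ be the optimal error exponent, and $C$ the
smallest Chernoff distance between states of different classes. Li proved that $\xi=C$ when every
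class is a single state, and asked about larger classes. For these it is known that
$C/2\leq\xi\leq C$ and that $\xi<C$ can occur.

We determine the infimum of $\xi/C$, over states of all finite dimensions, for every choice of
class sizes. It is $k/(2k-1)$ if one class has $k$ states and the others are singletons. It is
$1/2$ as soon as two classes have at least two states each. Thus the factor $1/2$ of Audenaert
and Mosonyi improves to exactly $2/3$ for one state against two, and cannot be improved for two
states against two.

For one state against $k$, we also find all pairs of type I and type II exponents that are
guaranteed, in every finite dimension and under every common rescaling, by given pairwise
exponents. The error lower bounds come from an explicit family of states. The matching upper
bounds come from an adaptive decomposition of the eigenprojectors of a tensor power.
\end{abstract}

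\section{Introduction}
\label{sec:intro}

Often one needs to know only which of several classes the state of a system belongs to. For
finitely many classical distributions, this problem reduces to testing pairs. One runs the
optimal test for each pair of distributions from different classes, all on the same sample, and
applies the union bound. Quantum tests for different pairs are generally incompatible, so this
argument is unavailable. We ask how much of the error exponent can be lost as a result.

For two states $\rho^{\ox n}$ and $\sigma^{\ox n}$, Audenaert et al.~\cite{ACM} and Nussbaum and
Szko{\l}a~\cite{NS} identified the optimal exponent as the Chernoff distance
\[
 C(\rho,\sigma):=-\log\min_{0\leq s\leq1}\tr\rho^{1-s}\sigma^{s}.
\]
Li~\cite{Li} showed that nothing is lost when one has to identify one of finitely many states:
the exponent is the smallest pairwise Chernoff distance. His paper closes with the problem of
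extending this to composite hypotheses, such as $\rho^{\ox n}$ against
$\sum_jq_j\sigma_j^{\ox n}$.

Write $\xi$ for the exponent of the composite problem, and $C$ for the smallest Chernoff distance
between states of different classes. Audenaert and Mosonyi~\cite{AM}, who proposed the problem,
proved that $C/2\leq\xi\leq C$ for one state against finitely many. They conjectured that
$\xi=C$, and proved it when the single state is pure. Mosonyi, Szil\'agyi and Weiner~\cite{MSW}
disproved the conjecture with one state against two. For a class containing a continuum of
states, an earlier example of Hiai, Mosonyi and Hayashi~\cite{HMH} already reaches $\xi=C/2$.
For finite classes, to our knowledge, no universal constant above $1/2$ was known in any
composite case, nor was it known whether $1/2$ can be approached.

In this paper we find the best constant for all class sizes. One state against $k$ states always
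has $\xi\geq\frac{k}{2k-1}C$, and this constant is optimal. For two states against two, $\xi/C$
can be arbitrarily close to $1/2$. These two cases determine the answer for any number of
classes. The constants are infima over all finite dimensions. Our examples approach them as the
dimension and the Chernoff distance grow. We obtain the constant $k/(2k-1)$ as one point of a
sharp trade-off between the two types of error.

We mention some further related work. Regularized formulas for composite exponents appear
in~\cite{BBH,FH}, and sample complexity is studied in~\cite{SPJ}. Lower bounds on composite
errors by means of operator geometric means were introduced in~\cite{MSW} and developed
in~\cite{FMVW}. Our examples use that idea. Cheng and Liu~\cite{CL} removed the state-dependent
prefactor from Li's one-shot bound, and Lee and Lami~\cite{LL} sharpened the resulting constant.
Those bounds reduce many hypotheses to pairs of hypotheses, but do not split a hypothesis that is
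itself a mixture.

Section~\ref{sec:notation} fixes the notation and lists the known results that we use.
The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:discussion} gives a consequence for Stein's lemma and some open questions.

\section{Notation and preliminaries}
\label{sec:notation}

All Hilbert spaces are finite-dimensional, logarithms are natural, and $\|\cdot\|$ is the
operator norm or the Euclidean norm. Kets need not be normalized. For $A\geq0$, the power $A^0$
is the support projector, so $s\mapsto\tr\rho^{1-s}\sigma^s$ is continuous on $[0,1]$.
For positive semidefinite $A_1,\ldots,A_r$ of arbitrary trace, put
\[
 P_e^*(A_1,\ldots,A_r):=\min\Big\{\sum_{i}\tr A_i(\one-\Lambda_i):\
 \Lambda_i\geq0,\ \sum_i\Lambda_i=\one\Big\}.
\]

Let $\cS_1,\ldots,\cS_r$ be disjoint, nonempty, finite sets of states, which we call classes.
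Give each state $\rho$ a prior $q_\rho>0$ independent of $n$, and set
$A_i^{(n)}:=\sum_{\rho\in\cS_i}q_\rho\rho^{\ox n}$. We compare
\[
 \xi:=\liminf_{n\to\infty}\frac{-1}{n}\log P_e^*\big(A_1^{(n)},\ldots,A_r^{(n)}\big)
 \quad\text{and}\quad
 C:=\min_{i\neq j}\ \min_{\rho\in\cS_i,\,\sigma\in\cS_j}C(\rho,\sigma).
\]
We write $\overline\xi$ for the corresponding limit superior. Neither exponent depends on the
prior.

For $\rho$ against $\{\sigma_1,\ldots,\sigma_k\}$, a test $0\leq\Lambda_n\leq\one$ has type I and
type II errors
\[
 \alpha_n:=\tr\rho^{\ox n}(\one-\Lambda_n),\qquad
 \beta_n:=\max_j\tr\sigma_j^{\ox n}\Lambda_n .
\]
A pair $(a,b)$ of positive numbers is \emph{achievable} if some sequence of tests has
$\alpha_n\leq e^{-na+o(n)}$ and $\beta_n\leq e^{-nb+o(n)}$. By a diagonal argument, limits of
achievable pairs are achievable. The quantum Hoeffding bound~\cite{Hayashi,Nagaoka,ANSV} says
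that $(a,b)$ is achievable for $\rho$ against a single state $\sigma$ if and only if
\begin{equation}
 \label{eq:hoeffding}
 \tr\rho^{1-s}\sigma^s\leq e^{-(1-s)a-sb}\quad\text{for some }s\in[0,1].
\end{equation}

For spectral decompositions $A=\sum_i\lambda_iQ_i\geq0$ and $B=\sum_l\nu_lP_l\geq0$, define
\begin{equation}
 \label{eq:Phi}
 \Phi(A,B):=\sum_{i,l}\min\{\lambda_i,\nu_l\}\tr Q_iP_l=\sum_i\tr Q_i\min\{\lambda_i,B\},
\end{equation}
where $\min\{\lambda,B\}$ is defined by functional calculus. The value is unchanged if the $Q_i$
are split into smaller orthogonal projectors. Suppose that each of $A_1,\ldots,A_r\geq0$ has at
most $T$ distinct eigenvalues. Li's one-shot bound~\cite[Theorem 2]{Li} and the lower bound of
Nussbaum and Szko{\l}a~\cite{NS} state, respectively, that
\begin{align}
 P_e^*(A_1,\ldots,A_r)&\leq10(r-1)^2T^2\sum_{i<j}\Phi(A_i,A_j),\label{eq:Li}\\
 \Phi(A_i,A_j)&\leq2P_e^*(A_i,A_j).\label{eq:NS}
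\end{align}
If the $A_i$ are linear combinations of $n$th tensor powers of $d\times d$ matrices, we may take
$T=(n+1)^{d^2}$. Indeed, such combinations form a unital algebra. Its dimension is at most the
number of monomials of degree $n$ in $d^2$ variables, and it contains the eigenprojectors of each
of its Hermitian elements.

\section{Results}
\label{sec:results}

Our main result gives the fraction of the Chernoff distance that is guaranteed by the class sizes.
The case $k_1=1$ is Li's theorem.

\begin{theorem}
\label{thm:main}
Let $r\geq2$ and $k_1\geq k_2\geq\cdots\geq k_r\geq1$, and set
\[
 \gamma:=\begin{cases}k_1/(2k_1-1)&\text{if }k_2=1,\\ 1/2&\text{if }k_2\geq2.\end{cases}
\]
Any classes of finite-dimensional states of sizes $k_1,\ldots,k_r$ satisfy $\xi\geq\gamma C$.
For every $\epsilon>0$ there are classes of these sizes, consisting of full-rank states in some
finite dimension, with $0<C<\infty$ and $\overline\xi\leq(\gamma+\epsilon)C$.
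\end{theorem}

The bound $\xi\geq C/2$ follows from the fidelity estimates in~\cite{AM}. The new assertions are
the constant $k/(2k-1)$ for $k\geq2$, and optimality in all composite cases.

The improvement over $1/2$ depends on the tensor power structure. To see this, take orthonormal
vectors $\ket0,\ket1,\ket\bot$, and put $\rho=\mu\proj0+(1-\mu)\proj\bot$ and
$\ket{\psi_\pm}=\sqrt\mu\ket0\pm\sqrt{1-\mu}\ket1$. Then
\[
 P_e^*(\rho,\proj{\psi_\pm})\leq\mu^2,\qquad
 P_e^*(\rho,\proj{\psi_+}+\proj{\psi_-})\geq\mu .
\]
So no one-shot inequality bounds the composite error by a power greater than $1/2$ of the
pairwise errors, even with a dimension-dependent prefactor.

We derive the constant $k/(2k-1)$ from the following description of the trade-off between the
two errors.

\begin{theorem}
\label{thm:tradeoff}
Let $k\geq2$, $0<a'\leq a$ and $0<b'\leq b$, and put $g:=a-a'$. The following are equivalent.
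\begin{enumerate}
\item[(i)] For all $R>0$ and all finite-dimensional states $\rho,\sigma_1,\ldots,\sigma_k$, if
$(Ra,Rb)$ is achievable for $\rho$ against each $\sigma_j$ separately, then $(Ra',Rb')$ is
achievable for $\rho$ against $\{\sigma_1,\ldots,\sigma_k\}$.
\item[(ii)] We have
\begin{align}
 kb'&\leq b+(k-1)g,\label{eq:I}\\
 (k-1)\,w\,(b'-w)&\leq g\,(b-w)\quad\text{whenever }g\leq w\leq\min\{a,b'\}.\label{eq:II}
\end{align}
\end{enumerate}
\end{theorem}

For commuting states the implication in (i) holds with $(a',b')=(a,b)$. In contrast,
\eqref{eq:II} always fails when $g=0$. Hence, if the full type I exponent is to be kept, no fixed
positive fraction of the type II exponent is guaranteed.

All our examples are built from one family of states. The mixture of their tensor powers
dominates a multiple of a fixed product state, although each of them is very well distinguished
from that state.

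\begin{theorem}
\label{thm:states}
Let $k\geq1$ and $0<\delta<1$, and let $D>1/\delta$ be an integer. Let $\cK$ be a space of
dimension $kD+1$ with a unit vector $\ket0$. For every sufficiently small $\mu>0$ there are
distinct states $\omega_1,\ldots,\omega_k$ on $\cK$ such that
\begin{align}
 \frac1k\sum_{j=1}^k\omega_j^{\ox n}&\geq\mu^n\proj0^{\ox n}\quad\text{for all }n,
 \label{eq:dominate}\\
 \bra0\omega_j^{1/k}\ket0&\leq\mu^{1-\delta}\quad\text{for all }j.\label{eq:moment}
\end{align}
\end{theorem}

Taking $n=1$ in \eqref{eq:dominate} shows that $\bra0\omega_j\ket0\geq\mu$ for some $j$.
Inequality \eqref{eq:moment} says that this expectation hardly grows when $\omega_j$ is replaced
by its $k$th root.

For achievability we use \eqref{eq:Li}, which lets us treat the eigenprojectors of $\rho^{\ox n}$
one at a time. We write each of them as a sum of operators, every one of which has small weight
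either under $\rho^{\ox n}$ or under all the $\sigma_j^{\ox n}$ at once. The sum is built block by
block. Each block is either left intact or split along the eigenspaces of one alternative, and the
choice depends on the terms selected in earlier blocks. The rule for choosing is Blackwell's
approachability strategy~\cite{Blackwell}. The adaptivity belongs only to the estimate of $\Phi$;
the measurement is the collective one that underlies \eqref{eq:Li}.

\section{Proofs}
\label{sec:proofs}

Section~\ref{sub:technical} contains the three lemmas needed for achievability. We prove
Theorem~\ref{thm:states} in Section~\ref{sub:construction}, Theorem~\ref{thm:tradeoff} in
Section~\ref{sub:tradeoff}, and Theorem~\ref{thm:main} in Section~\ref{sub:main}.

\subsection{Technical preliminaries}
\label{sub:technical}

The first lemma converts a decomposition of a projector into a bound on its term in \eqref{eq:Phi}.

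\begin{lemma}
\label{lem:triangle}
Let $\lambda>0$ and $B\geq0$. Suppose that a projector $Q$ is a sum of at most $J$ operators $W$,
each satisfying $\min\{\lambda\tr W^\dg W,\ \tr W^\dg BW\}\leq\epsilon$. Then
$\tr Q\min\{\lambda,B\}\leq J^2\epsilon$.
\end{lemma}

\begin{proof}
The map $W\mapsto(\tr W^\dg\min\{\lambda,B\}W)^{1/2}$ is a seminorm. It is at most
$\sqrt\epsilon$ on each summand, because $\min\{\lambda,B\}$ is bounded by both $\lambda\one$ and
$B$. Apply the triangle inequality.
\end{proof}

The next lemma is where conditions \eqref{eq:I} and \eqref{eq:II} enter.

\begin{lemma}
\label{lem:scalar}
Let $k\geq2$ and $0\leq g<w<b'\leq b$. Suppose that \eqref{eq:I} holds, and that the inequality in
\eqref{eq:II} holds for this $w$. Let $s_1,\ldots,s_k\in(0,1)$ and $x_j:=(1-s_j)w+s_jb$. Then
there is $c\geq0$ such that $K:=b'+c(w-g)$ has the following properties.
\begin{enumerate}
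\item[(a)] $K\leq(1+c)x_j$ for every $j$.
\item[(b)] For every probability vector $\theta$, either $\sum_j\theta_jx_j\geq K$, or
$\theta_jx_j\geq Ks_j$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $s_1$ is the smallest of the $s_j$. Put
\[
 m:=k-1,\qquad v:=b-w,\qquad v':=b'-w,\qquad y:=vs_1 ,
\]
so that $\min_jx_j=x_1=w+y$. If $y\geq v'$, then all $x_j\geq b'$ and $c=0$ works. Otherwise take
$c:=(v'-y)/(g+y)$. Then
\begin{equation}
 \label{eq:K}
 K=(1+c)x_1=x_1\,\frac{g+v'}{g+y},
\end{equation}
which proves (a). By \eqref{eq:I},
\[
 \eta:=b+mg-kb'=v-kv'-m(w-g)\geq0 .
\]
In particular $y<v'\leq v/k$, and so $s_1<1/k$.

Suppose that (b) fails for some $\theta$. The numbers $\pi_j:=\theta_jx_j/K$ then satisfy
$\pi_j<s_j$ and $\sum_j\pi_j<1$. The function $f(z):=z/(w+vz)$ is strictly increasing and concave
for $z\geq0$, and $\theta_j/K=\pi_j/(w+vs_j)\leq f(\pi_j)$. Therefore
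\[
 \frac1K\leq\sum_jf(\pi_j)<f(\pi_1)+mf\Big(\frac{1-\pi_1}m\Big)
 \leq f(s_1)+mf\Big(\frac{1-s_1}m\Big).
\]
The last step holds because $f(z)+mf((1-z)/m)$ increases on $[0,1/k]$. Multiplying by $x_1$ and
using \eqref{eq:K}, we get
\[
 \frac{g+y}{g+v'}<1-\frac{(v-y)(v-ky)}{v(mw+v-y)} .
\]
This says that
\[
 E:=(g+v')(v-y)(v-ky)-v(v'-y)(mw+v-y)
\]
is negative. With $\kappa:=kg-mw$, expansion in powers of $y$ gives
\[
 E=\eta\,y(v-y)+v(gv-mwv')+mgy^2-\kappa\,y(2v-y).
\]
If $\kappa\leq0$, all four terms are nonnegative, the second by \eqref{eq:II}. If $\kappa>0$, we
use $g\geq\kappa$, which follows from $w>g$, and $gv-mwv'\geq v\kappa/k$, which follows from
$v'\leq v/k$. These give
\[
 E\geq\kappa\Big(\frac{v^2}k-2vy+ky^2\Big)=\frac\kappa k(v-ky)^2\geq0 .
\]
Both cases contradict $E<0$.
\end{proof}

We now construct the adaptive decomposition.

\begin{lemma}
\label{lem:decompose}
Let $k,a,b,a',b'$ satisfy condition (ii) of Theorem~\ref{thm:tradeoff}. Let
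$\sigma_1,\ldots,\sigma_k$ be states with at most $T$ distinct eigenvalues each. Let $Q\neq0$ be a
projector, let $0<\lambda\leq1/\tr Q$, and let $p,s_1,\ldots,s_k\in(0,1)$. Suppose that
\begin{equation}
 \label{eq:regular}
 \lambda^{1-s_j}\,(\tr Q)\,\|Q\sigma_j^{s_j}Q\|\leq p^{(1-s_j)a+s_jb}\quad\text{for all }j.
\end{equation}
Then there is a constant $M\geq0$ such that, for every $L\geq1$, the projector $Q^{\ox L}$ is a
sum of at most $T^L$ operators $W$, each satisfying
\begin{equation}
 \label{eq:dichotomy}
 \lambda^L\tr W^\dg W\leq p^{a'L}\qquad\text{or}\qquad
 \max_i\tr W^\dg\sigma_i^{\ox L}W\leq T^Lp^{\,b'L-M\sqrt L}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda\tr Q=p^u$ with $u\geq0$. If $u\geq a'$, the single term $W=Q^{\ox L}$ suffices.
Otherwise $w:=a-u$ lies in $(g,a]$. Set $x_j:=(1-s_j)w+s_jb$. Choose $c\geq0$ and
$K=b'+c(w-g)$ with properties (a) and (b) of Lemma~\ref{lem:scalar}. That lemma supplies them
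if $w<b'$. If $w\geq b'$, then all $x_j\geq b'$ and we take $c=0$.

\emph{Decompositions of one factor.} We define $k+1$ decompositions of $Q$, each with at most $T$
terms. Every term $V$ receives labels $y(V),z_1(V),\ldots,z_k(V)$ such that
\begin{equation}
 \label{eq:labels}
 \lambda\tr V^\dg V\leq p^{u+y(V)},\qquad \tr V^\dg\sigma_iV\leq Tp^{z_i(V)}\quad\text{for all }i.
\end{equation}

For $1\leq j\leq k$, the terms of decomposition $j$ are the nonzero operators $V=PQ$, where $P$
runs over the eigenprojectors of $\sigma_j$, including the kernel projector. Let $\nu$ be the
eigenvalue belonging to $P$. Define $y\geq0$ and $\tau\geq0$ by
\[
 p^y=\|QPQ\|=\|PQP\|,\qquad \tau:=\max\{0,(x_j-y)/s_j\},
\]
so that $y+s_j\tau\geq x_j$. Since $\nu^{s_j}P\leq\sigma_j^{s_j}$, assumption \eqref{eq:regular}
gives $(\nu\tr Q)^{s_j}p^y\leq p^{x_j}$. Hence $\min\{1,\nu\tr Q\}\leq p^\tau$. We also have
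\[
 \tr V^\dg V\leq p^y\tr Q,\qquad \tr V^\dg\sigma_iV=\tr\sigma_iPQP\leq p^y\quad\text{for all }i.
\]
Together with $\tr V^\dg\sigma_jV=\nu\tr V^\dg V$, these bounds yield
\begin{equation}
 \label{eq:own}
 \tr V^\dg\sigma_jV\leq p^y\min\{1,\nu\tr Q\}\leq p^{y+\tau}\leq p^{x_j}.
\end{equation}
So \eqref{eq:labels} holds with $y(V)=y$, $z_j(V)=y+\tau$, and $z_i(V)=y$ for $i\neq j$.

Decomposition $0$ has the single term $V=Q$. Summing \eqref{eq:own} over $P$ gives
$\tr Q\sigma_jQ\leq Tp^{x_j}$ for every $j$. So here \eqref{eq:labels} holds with $y(V)=0$ and
$z_i(V)=x_i$.

For every probability vector $\theta$, one of these decompositions satisfies
\begin{equation}
 \label{eq:halfspace}
 c\,y(V)+\sum_i\theta_iz_i(V)\geq K\quad\text{for all its terms }V.
\end{equation}
Indeed, decomposition $0$ does so if $\sum_i\theta_ix_i\geq K$. Otherwise (b) provides $j$ with
$\theta_jx_j\geq Ks_j$. By (a), every term of decomposition $j$ then has
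\[
 c\,y(V)+\sum_i\theta_iz_i(V)=(1+c)y+\theta_j\tau\geq\frac K{x_j}(y+s_j\tau)\geq K .
\]

\emph{Decomposition of the tensor power.} To each labelled term attach the vector
$\Delta(V):=(K-cy(V)-z_i(V))_{i=1}^k$. Let $M$ be the largest Euclidean norm of these finitely
many vectors. We expand the factors of $Q^{\ox L}$ from left to right. Consider a term
$V_1\ox\cdots\ox V_l\ox Q^{\ox(L-l)}$ already obtained. Let $S_l:=\sum_{t\leq l}\Delta(V_t)$, and
let $S_l^+$ be its coordinatewise positive part. Take $\theta$ proportional to $S_l^+$, or
arbitrary if $S_l^+=0$. Expand the next factor by a decomposition satisfying
\eqref{eq:halfspace}. Every resulting term has $\langle S_l^+,\Delta(V_{l+1})\rangle\leq0$, and so
\[
 \|S_{l+1}^+\|^2\leq\|S_l^++\Delta(V_{l+1})\|^2\leq\|S_l^+\|^2+M^2 .
\]
After $L$ steps, $Q^{\ox L}$ is a sum of at most $T^L$ products $W=V_1\ox\cdots\ox V_L$. Each of
them satisfies
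\[
 c\sum_ty(V_t)+\sum_tz_i(V_t)\geq KL-M\sqrt L\quad\text{for all }i.
\]
The bounds \eqref{eq:labels} multiply over the factors. If $\sum_ty(V_t)\geq(w-g)L$, the first
alternative in \eqref{eq:dichotomy} holds, because $u+w-g=a'$. Otherwise
$\sum_tz_i(V_t)\geq b'L-M\sqrt L$ for all $i$, and the second alternative holds.
\end{proof}

\subsection{Construction of the states: Theorem~\ref{thm:states}}
\label{sub:construction}

The states will be mixtures of the same nonorthogonal vectors, with different weights. The vectors
form $k$ chains of length $D$ attached to $\ket0$. In the $j$th state, the weights decay
geometrically along the $j$th chain.

\begin{proof}[Proof of Theorem~\ref{thm:states}]
For $k=1$, take any state that has $\ket0$ as an eigenvector with eigenvalue $\mu$. Let $k\geq2$.

\textbf{Step 1}: defining the states. Extend $\ket0$ to an orthonormal basis by vectors
$\ket{i,l}$, with $1\leq i\leq k$ and $1\leq l\leq D$. Put $\ket{i,D+1}:=0$. For $0<t\leq1/2$, set
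\[
 \ket{\phi_0}:=t^D\ket0-t\sum_{i=1}^k\ket{i,1},\qquad
 \ket{\phi_{il}}:=\ket{i,l}-t\ket{i,l+1},
\]
and
\[
 G_j:=\proj{\phi_0}+\sum_{l=1}^Dt^{2kl}\proj{\phi_{jl}}
      +\sum_{i\neq j}\sum_{l=1}^D\proj{\phi_{il}} .
\]
The trace $Z$ of $G_j$ does not depend on $j$, and $1\leq Z\leq(k+1)/4+5kD/4\leq2kD$. Define
\[
 \omega_j:=\frac{G_j}Z,\qquad \mu:=\frac{t^{2D}}{2kD(kD+1)} .
\]
Every sufficiently small $\mu$ arises in this way. The states are distinct, as their diagonal
entries at the vectors $\ket{i,1}$ show.

\textbf{Step 2}: bounding the mixture from below. Taking the geometric mean over $j$ of the
weight of each vector gives
\[
 G:=\proj{\phi_0}+\sum_{i,l}t^{2l}\proj{\phi_{il}} .
\]
Expand $G_j^{\ox n}$ into tensor products of the rank-one operators above. The geometric mean over
$j$ of the coefficient of any such product is its coefficient in $G^{\ox n}$. By the
arithmetic--geometric mean inequality, $\frac1k\sum_jG_j^{\ox n}\geq G^{\ox n}$. The sum along
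each chain telescopes, so
\[
 t^D\ket0=\ket{\phi_0}+\sum_{i,l}t^l\ket{\phi_{il}} .
\]
The Cauchy--Schwarz inequality now gives $t^{2D}\proj0\leq(kD+1)G$. Thus $G/Z\geq\mu\proj0$, and
\eqref{eq:dominate} follows.

\textbf{Step 3}: bounding the $k$th root. Fix $j$. For $1\leq l\leq D$, let
\[
 \ket{v_l}:=\ket0+\sum_{h=1}^lt^{D-h}\ket{j,h}.
\]
This vector is orthogonal to $\ket{\phi_0}$ and to every $\ket{\phi_{ih}}$ except
$\ket{\phi_{jl}}$, with which its inner product is $t^{D-l}$. Hence
\[
 \bra{v_l}G_j\ket{v_l}=t^{2kl+2(D-l)},\qquad
 \big\|\ket{v_l}-\ket0\big\|^2\leq\tfrac43\,t^{2(D-l)} .
\]
Let $\Pi_l$ be the spectral projector of $G_j$ for the interval $(t^{2kl},t^{2k(l-1)}]$. Since
$\Pi_l\leq t^{-2kl}G_j$, we have $\|\Pi_l\ket{v_l}\|\leq t^{D-l}$. By the triangle inequality,
\[
 \bra0\Pi_l\ket0\leq(1+2/\sqrt3)^2\,t^{2(D-l)}\leq5t^{2(D-l)} .
\]
Each of these $D$ intervals therefore contributes at most $5t^{2D-2}$ to $\bra0G_j^{1/k}\ket0$.
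The eigenvalues in $[0,t^{2kD}]$ contribute at most $t^{2D}$. Those above $1$ contribute at most
$\bra0G_j\ket0=t^{2D}$. As $Z\geq1$, we conclude that
\[
 \bra0\omega_j^{1/k}\ket0\leq(5D+2)\,t^{2D-2}.
\]
The right-hand side is $\mu^{1-1/D}$ times a constant depending only on $k$ and $D$. Since
$1/D<\delta$, this proves \eqref{eq:moment} for small $\mu$.
\end{proof}

\subsection{Proof of the trade-off: Theorem~\ref{thm:tradeoff}}
\label{sub:tradeoff}

\begin{proof}[Proof that (ii) implies (i)]
Condition (ii) is invariant under a common rescaling, so we may take $R=1$. Let $d$ be the
dimension. Fix $0<\zeta<\zeta_1<\zeta_2<1$. It suffices to show that $(\zeta a',\zeta b')$ is
achievable. By \eqref{eq:hoeffding} and continuity, there are $s_j\in(0,1)$ such that
\[
 \tr\rho^{1-s_j}\sigma_j^{s_j}\leq e^{-\zeta_2\chi_j},\qquad \chi_j:=(1-s_j)a+s_jb .
\]

\textbf{Step 1}: refining the eigenspaces of one block. Let $P$ be an eigenprojector of
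$\rho^{\ox n}$ with eigenvalue $\lambda>0$. On its range consider the positive semidefinite
operator
\[
 H:=\sum_{j=1}^ke^{n\zeta_2\chi_j}\lambda^{1-s_j}P(\sigma_j^{\ox n})^{s_j}P .
\]
We have $\tr H\leq k$, so the $i$th largest eigenvalue of $H$ is at most $k/i$. Order an
orthonormal eigenbasis accordingly, and group it by the index ranges $2^l\leq i<2^{l+1}$.
The projector $Q$ onto any one group satisfies $(\tr Q)\|QHQ\|\leq k$. Doing this for every $P$, we obtain
\[
 \rho^{\ox n}=\sum_{i=1}^N\lambda_iQ_i,\qquad N\leq(n+1)^d(1+n\log_2d),
\]
with mutually orthogonal projectors $Q_i$ and $0<\lambda_i\tr Q_i\leq1$. For all sufficiently
large $n$, and all $i$ and $j$,
\begin{equation}
 \label{eq:block}
 \lambda_i^{1-s_j}(\tr Q_i)\,\big\|Q_i(\sigma_j^{\ox n})^{s_j}Q_i\big\|
 \leq ke^{-n\zeta_2\chi_j}\leq e^{-n\zeta_1\chi_j}.
\end{equation}

\textbf{Step 2}: grouping the blocks. Fix an integer $h>N$, and consider $n'=nhL$ copies. Then
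\[
 \rho^{\ox n'}=\sum_{\mathbf i}\lambda_{\mathbf i}Q_{\mathbf i},
\]
where $\mathbf i$ runs over the words of length $hL$ in the letters $1,\ldots,N$, and
$\lambda_{\mathbf i}$ and $Q_{\mathbf i}$ are the corresponding products. Fix a word, and let $n_i$
be the number of occurrences of the letter $i$. Put
\[
 Q:=\bigotimes_iQ_i^{\ox\lfloor n_i/L\rfloor},\qquad
 \lambda:=\prod_i\lambda_i^{\lfloor n_i/L\rfloor}.
\]
The number $h'$ of blocks in $Q$ satisfies $h-N<h'\leq h$. A permutation of the blocks leaves
every $\sigma_j^{\ox n'}$ unchanged. After such a permutation, $Q_{\mathbf i}=Q^{\ox L}\ox Q'$ and
$\lambda_{\mathbf i}=\lambda^L\lambda'$, where $Q'$ is a projector on the remaining blocks and
$\lambda'\tr Q'\leq1$.

The left-hand side of \eqref{eq:block} is multiplicative under tensor products. So
Lemma~\ref{lem:decompose} applies to $Q$, $\lambda$ and the states $\sigma_j^{\ox nh'}$, with
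\[
 p:=e^{-\zeta_1n(h-N)},\qquad T:=(nh+1)^d .
\]
For fixed $n$ and $h$, only finitely many pairs $(Q,\lambda)$ occur. One constant $M$ therefore
works for all words and all $L$. Tensor each term given by the lemma with $Q'$. This multiplies
the two quantities in \eqref{eq:dichotomy} by factors at most $1$, once $\lambda^L$ is replaced
by $\lambda_{\mathbf i}$. Hence $Q_{\mathbf i}$ is a sum of at most $T^L$ operators $W$, each with
\begin{equation}
 \label{eq:word}
 \lambda_{\mathbf i}\tr W^\dg W\leq p^{a'L}\qquad\text{or}\qquad
 \max_j\tr W^\dg\sigma_j^{\ox n'}W\leq T^Lp^{\,b'L-M\sqrt L}.
\end{equation}

\textbf{Step 3}: bounding the error. Set
\[
 A:=e^{\zeta a'n'}\rho^{\ox n'},\qquad B:=e^{\zeta b'n'}\sum_j\sigma_j^{\ox n'},\qquad
 \epsilon:=\Big(\zeta_1\Big(1-\frac Nh\Big)-\zeta\Big)\min\{a',b'\},
\]
and take $h$ so large that $\epsilon>0$. Note that $p^L=e^{-\zeta_1(1-N/h)n'}$. Apply
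Lemma~\ref{lem:triangle} and \eqref{eq:word} to each of the $N^{hL}$ words. By \eqref{eq:Phi},
\[
 \Phi(A,B)\leq kN^{hL}\,T^{3L}\,p^{-M\sqrt L}\,e^{-\epsilon n'} .
\]
The prefactor in \eqref{eq:Li} is polynomial in $n'$. Consequently
\[
 \limsup_{L\to\infty}\frac1{n'}\log P_e^*(A,B)\leq
 \frac{\log N}n+\frac{3d\log(nh+1)}{nh}-\epsilon .
\]
The right-hand side is negative if we choose first $n$ and then $h$ large enough. For these
values and all large $L$, we have $P_e^*(A,B)\leq1$. The optimal test then satisfies
$\alpha_{n'}\leq e^{-\zeta a'n'}$ and $\beta_{n'}\leq e^{-\zeta b'n'}$. Other sample sizes are
handled by discarding fewer than $nh$ copies.
\end{proof}

\begin{proof}[Proof that (i) implies (ii)]
Put $m:=k-1$. We add two orthonormal vectors $\ket\bot$ and $\ket*$, orthogonal to the space
$\cK$ of Theorem~\ref{thm:states}. For $u\geq0$ and $R>0$, let
\[
 \rho_u:=e^{-Ru}\proj0+(1-e^{-Ru})\proj\bot .
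\]
Write $\ket{\mathbf0}:=\ket0^{\ox n}$. For a test $\Lambda_n$, write
$\epsilon_n:=\bra{\mathbf0}(\one-\Lambda_n)\ket{\mathbf0}$. When $\rho=\rho_u$, we have
\begin{equation}
 \label{eq:eps}
 \epsilon_n\leq e^{nRu}\alpha_n .
\end{equation}

\emph{Suppose that \eqref{eq:I} fails.} Then $ma'+kb'>ma+b$. Choose $0<u<a'$, $0<x<b'$ and
$0<\delta<1$ with $mu+k(1-\delta)x\geq ma+b$. For large $R$, let $\sigma_j:=\omega_j$ be the $k$
states of Theorem~\ref{thm:states} with $\mu=e^{-Rx}$, and let $\rho:=\rho_u$. By
\eqref{eq:moment},
\[
 \tr\rho^{1-1/k}\sigma_j^{1/k}\leq e^{-Rum/k}\mu^{1-\delta}\leq e^{-R(ma+b)/k}.
\]
So $(Ra,Rb)$ is achievable for each pair, by \eqref{eq:hoeffding}. On the other hand,
\eqref{eq:dominate} gives $\beta_n\geq e^{-nRx}(1-\epsilon_n)$. With \eqref{eq:eps}, every test
satisfies $e^{nRu}\alpha_n+e^{nRx}\beta_n\geq1$. Hence $(Ra',Rb')$ is not achievable.

\emph{Suppose that \eqref{eq:II} fails at some $w$.} Its right-hand side is nonnegative, so
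$0<w<b'$. If $w=g$, we can increase $w$ slightly, because $g<a$. Thus we may assume $g<w\leq a$.
With $x:=w+(b-w)/m$, the failure of \eqref{eq:II} reads
\[
 b'>\Big(1-\frac gw\Big)w+\frac gw\,x .
\]
Choose $f>0$ slightly below $1-g/w$, and $\delta>0$ small. Then $\hat x:=x/(1-\delta)>w$ satisfies
\[
 \eta:=\min\{w-g-fw,\ \ b'-fw-(1-f)\hat x\}>0 .
\]
Take $R$ so large that $e^{R\eta}>8$ and Theorem~\ref{thm:states} applies with $m$ states and
$\mu=e^{-R\hat x}$. Put $\nu:=e^{-Rw}$ and $\rho:=\rho_{a-w}$, and define
\[
 \sigma_j:=\frac{\omega_j+\proj*}2\quad(j\leq m),\qquad
 \sigma_k:=\proj\psi,\qquad \ket\psi:=\frac{\sqrt\nu\ket0+\ket*}{\sqrt{1+\nu}} .
\]
We have $\tr\rho\,\sigma_k^0\leq e^{-Ra}$. For $j\leq m$,
\[
 \tr\rho^{1-1/m}\sigma_j^{1/m}\leq e^{-R(a-w)(1-1/m)-Rx}=e^{-R((1-1/m)a+b/m)} .
\]
By \eqref{eq:hoeffding}, $(Ra,Rb)$ is achievable for each pair.

Assume that tests $\Lambda_n$ achieve $(Ra',Rb')$ against all $k$ states. By \eqref{eq:eps},
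$\epsilon_n\leq e^{-nR(w-g)+o(n)}$, which tends to zero. For a string $z\in\{0,*\}^n$, let $l(z)$
be its number of stars. Expanding $\ket\psi^{\ox n}$ gives
\begin{equation}
 \label{eq:expand}
 1-\epsilon_n=(1+1/\nu)^{n/2}\bra{\mathbf0}\Lambda_n\ket{\psi^{\ox n}}
 -\sum_{z\neq\mathbf0}\nu^{-l(z)/2}\bra{\mathbf0}\Lambda_n\ket z .
\end{equation}
We claim that each of the $2^n$ terms on the right has squared modulus at most
$2^ne^{-nR\eta+o(n)}$, uniformly in $z$.

For the first term, the squared modulus is at most $2^n\nu^{-n}\beta_n$, and $b'-w\geq\eta$.
If $1\leq l(z)\leq fn$, then $\ket z$ is orthogonal to $\ket{\mathbf0}$, so
\[
 \nu^{-l(z)}|\bra{\mathbf0}\Lambda_n\ket z|^2
 =\nu^{-l(z)}|\bra{\mathbf0}(\one-\Lambda_n)\ket z|^2
 \leq e^{nRfw}\epsilon_n\leq e^{-nR\eta+o(n)} .
\]
If $l(z)>fn$, apply \eqref{eq:dominate} to the positions where $z$ has a zero. This gives
$\frac1m\sum_{j\leq m}\sigma_j^{\ox n}\geq2^{-n}\mu^{n-l(z)}\proj z$. Since
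$|\bra{\mathbf0}\Lambda_n\ket z|^2\leq\bra z\Lambda_n\ket z$ and $\hat x>w$, we get
\[
 \nu^{-l(z)}|\bra{\mathbf0}\Lambda_n\ket z|^2
 \leq2^ne^{nR(fw+(1-f)\hat x)}\beta_n\leq2^ne^{-nR\eta+o(n)} .
\]
This proves the claim. Now \eqref{eq:expand} yields
$1-\epsilon_n\leq(8e^{-R\eta})^{n/2}e^{o(n)}\to0$, which contradicts $\epsilon_n\to0$.
\end{proof}

\subsection{Proof of the sharp fractions: Theorem~\ref{thm:main}}
\label{sub:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with achievability, and may assume $C>0$. By \eqref{eq:Li} and \eqref{eq:NS}, the error
for $r$ classes is at most a polynomial in $n$ times $\sum_{i<j}P_e^*(A_i^{(n)},A_j^{(n)})$. So it
suffices to treat two classes. Two singletons are covered by the binary Chernoff theorem.

For one state against $k\geq2$, use Theorem~\ref{thm:tradeoff} with
\[
 a=b=1,\qquad a'=b'=\frac k{2k-1},\qquad g=\frac{k-1}{2k-1}.
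\]
Condition \eqref{eq:I} holds with equality. Condition \eqref{eq:II} becomes
\[
 w\,\big(k-(2k-1)w\big)\leq1-w\qquad\text{for }g\leq w\leq b' .
\]
For $g\leq w\leq1/2$, the factor in parentheses is at most $1$, and $w\leq1-w$. For
$1/2\leq w\leq b'$, that factor is at most $1-w$, and $w\leq1$. So \eqref{eq:II} holds. By
\eqref{eq:hoeffding}, $(R,R)$ is achievable for each pair whenever $R$ is finite and $0<R\leq C$.
Theorem~\ref{thm:tradeoff} gives $\xi\geq\frac k{2k-1}C$.

For two arbitrary classes we recall the fidelity argument. Let
$F(A,B):=\|A^{1/2}B^{1/2}\|_1$. Then $P_e^*(A,B)\leq F(A,B)$, and
$F(\rho,\sigma)^2\leq e^{-C(\rho,\sigma)}$ for states; see~\cite[Section 2.6]{AM}. The function
$F$ is multiplicative under tensor products. It is subadditive in each argument, because
$\tr(X+Y)^{1/2}\leq\tr X^{1/2}+\tr Y^{1/2}$ for $X,Y\geq0$. Hence
$P_e^*(A_i^{(n)},A_j^{(n)})\leq k_ik_je^{-nC/2}$.

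We turn to optimality. If $k_1=1$, any distinct full-rank states will do, since
$\overline\xi\leq C$ by the binary theorem. Otherwise we construct two classes such that
\begin{equation}
 \label{eq:common}
 A_1^{(n)},\,A_2^{(n)}\geq q\,\mu^n\proj0^{\ox n}\quad\text{for all }n,
\end{equation}
where $q$ is the smallest prior. Every measurement has
$(\one-\Lambda_1)+(\one-\Lambda_2)\geq\one$. So \eqref{eq:common} forces an error of at least
$q\mu^n$, and $\overline\xi\leq\log(1/\mu)$.

If $k_1=k\geq2$ and $k_2=1$, take $\cS_1=\{\omega_1,\ldots,\omega_k\}$ from
Theorem~\ref{thm:states}. Let $\cS_2$ consist of $\rho=\mu\proj0+(1-\mu)\proj\bot$, with
$\ket\bot$ a unit vector orthogonal to $\cK$. Then \eqref{eq:common} holds, and
\begin{equation}
 \label{eq:one-k}
 \tr\rho^{1-1/k}\omega_j^{1/k}\leq\mu^{2-1/k-\delta}.
\end{equation}

If $k_2\geq2$, apply Theorem~\ref{thm:states} with two states. Embed two copies $\cK$ and $\cK'$
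of its space so that they share $\ket0$ and are otherwise orthogonal. Let
$\cS_1=\{\omega_1,\omega_2\}$ and $\cS_2=\{\omega_1',\omega_2'\}$ be the corresponding states.
Again \eqref{eq:common} holds. The product of the projectors onto $\cK$ and $\cK'$ is $\proj0$, so
\begin{equation}
 \label{eq:two-two}
 \tr\omega_i^{1/2}(\omega_j')^{1/2}
 =\bra0\omega_i^{1/2}\ket0\,\bra0(\omega_j')^{1/2}\ket0\leq\mu^{2-2\delta}.
\end{equation}

In both cases, complete the classes to the prescribed number and sizes with pure states in new,
mutually orthogonal dimensions. This preserves \eqref{eq:common} and $C$. By \eqref{eq:one-k} or
\eqref{eq:two-two}, $C\geq(1/\gamma-2\delta)\log(1/\mu)$.

Finally, mix every state with the maximally mixed state, giving the latter a small weight
$\epsilon'$. Then \eqref{eq:common} holds with $(1-\epsilon')\mu$ in place of $\mu$. For fixed
$s\in(0,1)$, the quantity $\tr\rho^{1-s}\sigma^s$ is continuous in the states. So both the upper
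bound on $\overline\xi$ and the lower bound on $C$ change arbitrarily little. Taking $\delta$ and
$\epsilon'$ small gives full-rank states with $C>0$ and $\overline\xi\leq(\gamma+\epsilon)C$.
Full rank makes $C$ finite.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:main} measures how far the multiple Chernoff theorem extends to composite
hypotheses. Merging two states into one class can already cost a third of the pairwise exponent
$C$. Merging a second pair can cost a half, and no further merging costs more.

The same states settle the analogous question for Stein's lemma. Let $\xi_{\rm St}$ be the
supremum of $\liminf\frac{-1}n\log\beta_n$ over sequences of tests with $\alpha_n\to0$. Let
$D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$ be the relative entropy. A simple strategy divides
the copies into $k$ equal parts and tests one alternative on each. In the worst case nothing
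better is possible. The proof is in the Appendix.

\begin{proposition}
\label{prop:stein}
For finite-dimensional states $\rho,\sigma_1,\ldots,\sigma_k$, put
$D_{\min}:=\min_jD(\rho\|\sigma_j)$. Then $\xi_{\rm St}\geq D_{\min}/k$. For every $k$ and
$\epsilon>0$ there is a finite-dimensional example, with $\rho$ pure and $0<D_{\min}<\infty$, in
which $\xi_{\rm St}\leq(1/k+\epsilon)D_{\min}$.
\end{proposition}

This contrasts with the symmetric problem, where a pure $\rho$ causes no loss~\cite{AM}.

Several questions remain. Our examples for one state against $k$ have dimension $kD+2$, and
come within $O(1/D)$ of the optimal ratio as $C\to\infty$. We have not determined the best ratio
in a fixed dimension, or under an upper bound on $C$. Likewise, the necessity of \eqref{eq:I} and
\eqref{eq:II} uses large $R$, and more may be guaranteed at a fixed scale. Finally, when both
hypotheses are composite, we have found the symmetric constant but not the analogue of
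Theorem~\ref{thm:tradeoff}.

\appendix
\section*{Appendix: proof of Proposition~\ref{prop:stein}}

\begin{proof}
By the quantum Stein lemma~\cite{HP}, every type II exponent below $D(\rho\|\sigma_j)$ can be
attained for $\rho$ against $\sigma_j$ with vanishing type I error. Run such a test on the $j$th
of $k$ disjoint groups of $\lfloor n/k\rfloor$ copies, and accept $\rho$ only if all $k$ tests
accept it. The type I error tends to zero. Under $\sigma_j$, the acceptance probability is at most
that of the $j$th test. Thus $\xi_{\rm St}\geq D_{\min}/k$.

For the example, take $\rho=\proj0$ and $\sigma_j=\omega_j$ from Theorem~\ref{thm:states}. By
\eqref{eq:dominate}, every test has $\beta_n\geq\mu^n(1-\alpha_n)$, so
$\xi_{\rm St}\leq\log(1/\mu)$. The first part then shows that $D_{\min}$ is finite. By Jensen's
inequality and \eqref{eq:moment},
\[
 D(\rho\|\omega_j)=-k\bra0\log\omega_j^{1/k}\ket0
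 \geq-k\log\bra0\omega_j^{1/k}\ket0\geq k(1-\delta)\log(1/\mu).
\]
Taking $\delta$ small completes the proof.
\end{proof}

\end{document}
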